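# Near-optimal Hamiltonian learning at any minimum evolution time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interactions in a quantum device can be inferred from its dynamics, but hardware limits how briefly the device can be left to evolve. Shin, Lee, and Oh showed that an $m$-sparse Hamiltonian can be learned to coefficient accuracy $\varepsilon$ from evolutions of duration at least $T$ in total time $\widetilde{\mathcal O}(4^mT^3/\varepsilon)$. They asked for the optimal dependence on $m$ and $T$. We show that total time $\widetilde{\mathcal O}(\Lambda T\min\{\sqrt m/\varepsilon,1/\varepsilon^2\})$ suffices, where $\Lambda$ is the smaller of $m$ and the logarithm of the number of candidate Pauli strings. Only forward, uncontrolled evolution is used. We prove a lower bound that matches up to logarithms and the factor $\Lambda$, and we show that this factor cannot be removed in general. For arbitrary Pauli strings and any constant $T$, we also reach the near-optimal time $\widetilde{\mathcal O}(m/\varepsilon)$ for small $\ell_2$ error $\varepsilon$. The results concern evolution time and query count; we do not claim computational efficiency.

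## I. Introduction

Calibrating a quantum processor or validating an analog simulator requires knowing which interactions are present and how strong they are. Hamiltonian learning asks how long one must observe the dynamics to obtain this information.

In the usual model, the Hamiltonian is an unknown combination $H=\sum_P\alpha_PP$ of at most $m$ Pauli strings. The learner applies $e^{-iHt}$ for chosen durations, with its own operations in between. The sum $t_{\rm tot}$ of the durations is the cost of the experiment. The smallest duration $t_{\min}$ determines how fast the control hardware must be.

Heisenberg scaling, $t_{\rm tot}\propto1/\varepsilon$, is known in many settings [2–6]. For general sparse Hamiltonians, Refs. [5, 6] achieve $\widetilde{\mathcal O}(m/\varepsilon)$ using evolutions that become shorter as $\varepsilon$ decreases. Shin, Lee, and Oh [1] kept Heisenberg scaling under the constraint $t_{\min}\ge T$. Their cost is exponential in $m$ for arbitrary $T$, and quasi-polynomial for a suitably small constant $T$. For Hamiltonians of constant locality, Shin and Tong [7] then obtained $\widetilde{\mathcal O}(m/\varepsilon)$ with a time step of order one, up to logarithms. These works leave open a question posed in [1]:

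> *What is the optimal total evolution time when no query may be shorter than $T$?*

**Our contribution and technical overview.** We show that the answer is $T\min\{\sqrt m/\varepsilon,1/\varepsilon^2\}$, up to logarithms and one factor that is at most the number of bits needed to name a Pauli term. In particular, the number of queries depends on $T$ only through logarithms. For general sparse local Hamiltonians, the dependence on $m$ is quadratically better than in [5–7], including those protocols that allow arbitrarily short evolutions.

Ref. [1] emulates short evolutions by learning a correction generator, and pays for the Pauli sparsity of that generator. We do not emulate short evolutions. Our protocol rests on two facts about long ones.

First, about $Q$ queries determine a long evolution to error $\eta\approx m\Lambda/Q$ in the *normalized trace norm*. The cost depends on how many evolutions are possible, however dense their Pauli expansions are.

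Second, once this approximation is known, about $Q$ further queries determine all coefficients to error $\sqrt{\eta\Lambda/Q}$. Substituting the value of $\eta$ gives error $\Lambda\sqrt m/Q$.

Both facts follow from one identity that relates a unitary to its dyadic powers.

## II. Problem setup and main results

**Hamiltonian model.** Fix a known set $\mathcal D$ of non-identity $n$-qubit Pauli strings, called the *dictionary*. Let $\mathcal H$ be the set of operators $H=\sum_{P\in\mathcal D}\alpha_PP$ that have real coefficients, at most $m$ of them nonzero, and operator norm at most one. The support of $H$ is unknown. Put
$$\Lambda=\min\{m,\log_2(2|\mathcal D|)\}.$$
The model of [1] takes $\mathcal D$ to be all non-identity strings, so that $\Lambda\le\min\{m,2n+1\}$. For $k$-local strings, $\Lambda=\mathcal O(k\log n)$.

**Access model.** A query applies $e^{-iHt}$ for a classically chosen $t\ge T$. Ancillas, known operations, and adaptive measurements are free. Neither inverse nor controlled evolution is provided. We assume $T\ge1$; for smaller $T$, the algorithms can be run with $T=1$.

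**Complexity measures.** We count the worst-case total time $t_{\rm tot}$ and the number of queries $\mathcal N$. The failure probability is $\delta$. In the theorems, $\widetilde{\mathcal O}$ hides powers of $\log(mT/(\varepsilon\delta))$ and no dependence on $n$. In the lemmas, it also hides powers of the logarithm of its argument.

**Definitions.** Let $\tau(A)=2^{-n}\operatorname{Tr}A$ and $\|A\|_p=\tau(|A|^p)^{1/p}$.

- $\|A\|_1$ is the normalized trace norm, and $\|A\|_\infty$ is the operator norm.
- $\|A\|_F=\|A\|_2$ is the $\ell_2$ norm of the Pauli coefficients $\tau(PA)$.
- $\|A\|_{\ell_\infty}=\max_P|\tau(PA)|$.

**Problem 1.** Given queries of duration at least $T$ to an unknown $H\in\mathcal H$, and $\varepsilon,\delta\in(0,1/2)$, output $\widetilde H$ such that $\|H-\widetilde H\|_{\ell_\infty}\le\varepsilon$ with probability at least $1-\delta$.

**Main results.** The first theorem covers every sparsity and every minimum time.

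**Theorem 1 (Learning at any minimum evolution time).** *Problem 1 can be solved with*
$$t_{\rm tot}=\widetilde{\mathcal O}\left(\Lambda T\min\left\{\frac{\sqrt m}{\varepsilon},\frac1{\varepsilon^2}\right\}\right).$$
*Every duration has the form $T+k/2$ for an integer $0\le k=\mathcal O(\log(1/\varepsilon))$.*

Since $\Lambda\le m$, this is always $\widetilde{\mathcal O}(\min\{m^{3/2}T/\varepsilon,\ mT/\varepsilon^2\})$. It therefore improves both branches of the bound $\widetilde{\mathcal O}(\min\{4^mT^3/\varepsilon,\ 4^mT/\varepsilon^2\})$ in [1, Theorem 1].

The second theorem reduces the cost of a large dictionary, at the price of another factor of $T$.

**Theorem 2 (Large dictionaries).** *The guarantee $\|H-\widetilde H\|_F\le\varepsilon$ can be achieved with probability $1-\delta$ and*
$$t_{\rm tot}=\widetilde{\mathcal O}\big(T^2(m/\varepsilon+m^{3/2}\Lambda)\big).$$
*Problem 1 can be solved with $t_{\rm tot}=\widetilde{\mathcal O}\big(T^2(\sqrt{m\Lambda}/\varepsilon+m^{3/2}\Lambda)\big)$.*

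For the lower bounds, write $\mathsf X,\mathsf Z$ for the Pauli matrices. Let $\mathcal D_m$ consist of $\mathsf Z\otimes I$ and the strings $\mathsf X\otimes\mathsf Z^a$ with $a\in\{0,1\}^{\lfloor\log_2(m-1)\rfloor}$, padded with identities. It has at most $m$ elements.

**Theorem 3 (Lower bounds).** *Let $\delta=1/3$.*

*(a) Suppose $m\ge2$, $\varepsilon\le1/10$, and $\mathcal D\supseteq\mathcal D_m$. Then Problem 1 requires*
$$t_{\rm tot}=\Omega\big(T\min\{\sqrt m/\varepsilon,\ 1/\varepsilon^2\}\big),$$
*and Frobenius error $\varepsilon$ requires $t_{\rm tot}=\Omega(Tm/\varepsilon)$.*

*(b) Suppose $\mathcal D$ contains all non-identity strings, $m\ge Cn^3$, and $T\ge Cn^{5/2}$, for a suitable constant $C$. Then Problem 1 with $\varepsilon=1/10$ requires $t_{\rm tot}\ge(n-1)T$.*

By part (a), Theorem 1 is optimal up to logarithms in $m$, $T$, and $\varepsilon$ jointly whenever $\mathcal D\supseteq\mathcal D_m$ and $\log|\mathcal D|=\operatorname{polylog}m$. An example is the set of strings of weight at most $1+\log_2m$ on $\operatorname{poly}(m)$ qubits. For arbitrary strings, the Frobenius bound of Theorem 2 is optimal up to logarithms when $T$ is constant and $\varepsilon\le m^{-3/2}$. By part (b), the factor $\Lambda$ in Theorem 1 cannot be replaced by any smaller power of $\Lambda$.

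| Result | Strings | Error | $t_{\min}$ | $t_{\rm tot}$, up to logarithms |
|---|---|---|---|---|
| [5, 6] | arbitrary | $\ell_\infty$ | shrinks with $\varepsilon$ | $m/\varepsilon$ |
| [1] | arbitrary | $\ell_\infty$ | any $T$ | $4^mT^3/\varepsilon$ |
| [1] | arbitrary | $\ell_\infty$ | a small constant | $m^{\mathcal O(\log m)}/\varepsilon$ |
| [7] | $\mathcal O(1)$-local | $\ell_\infty$ or $\ell_2$ | $\widetilde\Theta(1)$ | $m/\varepsilon$ |
| Theorem 1 | $\mathcal O(1)$-local | $\ell_\infty$ | any $T$ | $T\sqrt m\,(\log n)/\varepsilon$ |
| Theorem 1 | arbitrary | $\ell_\infty$ | any $T$ | $T\sqrt m\min\{m,n\}/\varepsilon$ |
| Theorem 2 | arbitrary | $\ell_2$ | any $T$ | $T^2(m/\varepsilon+m^{5/2})$ |

## III. Algorithm overview

Set $t_k=T+k/2$ and $U_k=e^{i\phi_k}e^{-iHt_k}$ for $0\le k\le K$, where the phases $\phi_k$ are arbitrary and unknown. A *call* is a controlled application of some $U_k$. The next lemma, applied once to the whole protocol, converts calls into ordinary queries.

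**Lemma 1 (Tang and Wright [9]).** *Suppose an algorithm makes a fixed schedule of controlled calls to finitely many unitaries $e^{i\phi_k}e^{-iHt_k}$, and succeeds with probability at least $1-\delta$ for every choice of phases. Then the same guarantee can be achieved with one ordinary query of the same duration in place of each call.*

The common time $T$ cancels from the overlaps
$$z_k(P)=\tau(PU_kU_0^\dagger),$$
and these overlaps determine the coefficients.

**Lemma 2 (Coefficients from overlaps).** *For $\xi\in(0,1)$ there are $K=\mathcal O(\log(2/\xi))$ and real numbers $c_1,\dots,c_K$ with $\sum_k|c_k|\le\pi$ such that*
$$\bar\alpha_P:=-\sum_{k=1}^Kc_k\operatorname{Im}\big(z_k(P)\overline{z_k(I)}\big)$$
*satisfies $|\bar\alpha_P-\alpha_P|\le\xi$ for every $P\ne I$.*

Both lemmas are proved in Appendix B. We fix $\xi$ to be half of the finest coefficient accuracy that the protocol requests from Lemmas 6 and 7 below.

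**Definition 1.** An *$\eta$-reference* is a tuple of known unitaries $\widehat U_k=e^{i\hat\phi_k}e^{-iG_kt_k}$, with $G_k\in\mathcal H$, such that $\|U_k-\widehat U_k\|_1\le\eta$ for all $k$. We write $V_k=\widehat U_k^\dagger U_k$.

The choice $\widehat U_k=I$ is a $2$-reference. The protocol has three stages:
$$\text{learn a reference}\ \longrightarrow\ \text{list candidate strings}\ \longrightarrow\ \text{estimate their coefficients}.$$

Each stage has its own budget $Q=2^J\ge2$, and $N$ always ranges over $1,2,4,\dots,Q/2$. Iterating $V-I=\frac12(V^2-I)-\frac12(V-I)^2$ gives the identity used throughout:
$$V-I=\frac{V^Q-I}{Q}-\sum_N\frac{(V^N-I)^2}{2N}.\tag{1}$$

## IV. Long-time cancellation in trace norm

With $Q$ calls, one can apply $V^N$ a total of $Q/N$ times. Ordinary statistics then determine $V^N$ to squared Frobenius error proportional to $N/Q$. The next lemma combines this information across all $N$.

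**Lemma 3 (Powers control the trace norm).** *Let $V,V'$ be unitaries with $\|V-I\|_1\le\eta$ and $\|V'-I\|_1\le\eta$. Suppose $\beta\ge1$ and $\|V^N-V'^N\|_F^2\le\beta N/Q$ for every $N$. Then*
$$\|V-V'\|_1\le4\sqrt{\eta J\beta/Q}.$$

The new error is the geometric mean of the old error and a quantity of order $J\beta/Q$. Repeating with the same budget therefore reaches error of order $J\beta/Q$.

**Lemma 4 (Learning a reference).** *For each $k$, $\mathcal O(J^2Q)$ calls to $U_k$ produce $\widehat U_k$ as in Definition 1 such that, with probability at least $1-\delta$,*
$$\|U_k-\widehat U_k\|_1=\mathcal O(Jb/Q),\qquad b=m\Lambda+m\log_2(mt_kQ/\delta).$$

The proofs are in Appendix C. They use no expansion in $T$.

## V. Coefficient extraction by a joint measurement

Equation (1) expresses $z_k(P)$ through quantities that are quadratic in $V_k^N-I$ and $V_0^N-I$. Each can be measured by an interference experiment whose outcome is zero except with probability $\mathcal O(N\eta)$. A good reference thus reduces the variance. Only the final measurement depends on $P$.

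**Lemma 5 (A common probe).** *Given an $\eta$-reference and $a,\nu\in(0,1/2)$, one can use $\widetilde{\mathcal O}((\eta/a^2+1/a)\log(1/\nu))$ calls to prepare a state $\Psi$ with the following property. For every $P\ne I$, a known measurement of $\Psi$ returns a number in $[-\pi,\pi]$ that is within $a$ of $\bar\alpha_P$ with probability at least $1-\nu$.*

The measurements for different $P$ are incompatible. We combine them using the mean-square guarantee for the pretty good measurement [10] and a minimax argument, as in recent work on shadow tomography [11, 12].

**Lemma 6 (Estimating a list).** *Given an $\eta$-reference and a nonempty list $\mathcal L$ of non-identity strings, one can estimate all $\alpha_P$ with $P\in\mathcal L$ to accuracy $\varepsilon$, with probability at least $1-\delta$, using*
$$\widetilde{\mathcal O}\big((\eta/\varepsilon^2+1/\varepsilon)\log_2(2|\mathcal L|)\big)$$
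*calls.*

The proofs are in Appendix D.

## VI. Full learning protocol and complexity

Lemma 6 charges only for the logarithm of the list size, so the candidate list may be very large. Appendix E gives two constructions.

**Lemma 7 (A list from spans).** *Given an $\eta$-reference, $\widetilde{\mathcal O}(1+m\eta/\varepsilon^2)$ calls produce a list of at most $2^{(K+2)m}$ strings. With probability at least $1-\delta$, it contains every $P$ with $|\alpha_P|>\varepsilon$.*

**Lemma 8 (A list from short sums).** *Suppose a known $G\in\mathcal H$ satisfies*
$$\|H-G\|_F\le\sigma\le\sigma_0:=\frac1{100\,T\sqrt{2m}}.$$
*Then $\widetilde{\mathcal O}(Tm/\sigma)$ queries, of durations $T$ and $T+1/100$, produce a list $\mathcal L$ with $\log|\mathcal L|=\operatorname{polylog}(mT/(\sigma\delta))$. With probability at least $1-\delta$, it satisfies $\sum_{P\notin\mathcal L}\alpha_P^2\le(\sigma/8)^2$.*

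In both proofs below, the failure probability is divided among polylogarithmically many subroutines, and each call lasts $\widetilde{\mathcal O}(T)$. Budgets are set from the a priori bounds on errors and list sizes. The schedule is therefore fixed, and Lemma 1 applies.

*Proof of Theorem 1.*

1. **Reference.** If $\sqrt m\,\varepsilon\ge1$, use the trivial reference, with $\eta=2$. Otherwise apply Lemma 4 for every $k$ with $Q=\Theta(\Lambda\sqrt m/\varepsilon)$. In both cases $\eta=\widetilde{\mathcal O}(\min\{1,\sqrt m\,\varepsilon\})$.
2. **List.** If $\log_2(2|\mathcal D|)\le m$, take $\mathcal L=\mathcal D$. Otherwise apply Lemma 7. In both cases $\log_2(2|\mathcal L|)=\widetilde{\mathcal O}(\Lambda)$.
3. **Coefficients.** Apply Lemma 6 to the non-identity strings of $\mathcal L$, and report zero for all other strings.

The last two steps use $\widetilde{\mathcal O}(\Lambda(\eta/\varepsilon^2+1/\varepsilon))$ calls. Hence every step uses $\widetilde{\mathcal O}(\Lambda\min\{\sqrt m/\varepsilon,1/\varepsilon^2\})$ calls. ∎

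*Proof of Theorem 2.* We use two elementary operations.

**Rounding.** Given $a$-accurate estimates on a list, discard those of magnitude at most $a$. All surviving strings belong to the support of $H$, so the $\ell_2$ error on the list is at most $2a\sqrt m$. Then pass to a Frobenius-nearest element of $\mathcal H$. This at most doubles the total error.

**Phase calibration.** Suppose $\|H-G\|_F\le\sigma$. Then $\|e^{iGt_k}U_k-e^{i\phi_k}I\|_F\le t_k\sigma$. By Markov's inequality, a uniformly random eigenvalue of $e^{iGt_k}U_k$ is within $4t_k\sigma$ of $e^{i\phi_k}$ with probability at least $15/16$. Phase estimation on a maximally mixed input, with $\mathcal O(1/\sigma)$ calls, therefore returns a point within $5t_k\sigma$ of $e^{i\phi_k}$ with probability at least $7/8$. Repeat logarithmically many times, and select a point within $10t_k\sigma$ of more than half of the results. With high probability it is within $15t_k\sigma$ of $e^{i\phi_k}$. Together with $G$, these points give a $16t_K\sigma$-reference.

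To start, apply Theorem 1 at accuracy $\sigma_0/(4\sqrt m)$ and round. This gives $G$ with Frobenius error at most $\sigma_0$, using $\widetilde{\mathcal O}(Tm^{3/2}\Lambda)$ calls.

Now suppose the error is at most $\sigma\le\sigma_0$. Obtain a list from Lemma 8, calibrate the phases, apply Lemma 6 at accuracy $\sigma/(16\sqrt m)$, and round. The new error is at most $2(\sigma/8+\sigma/8)=\sigma/2$, and the round uses $\widetilde{\mathcal O}(Tm/\sigma)$ calls. Summing over the rounds proves the Frobenius bound.

For Problem 1, stop as soon as $\sigma\le\varepsilon\sqrt{m/\Lambda}$. If $\Lambda=m$, we are done. Otherwise calibrate and apply Lemma 6 with $\mathcal L=\mathcal D$. This last application uses $\widetilde{\mathcal O}(\Lambda(T\sigma/\varepsilon^2+1/\varepsilon))=\widetilde{\mathcal O}(T\sqrt{m\Lambda}/\varepsilon)$ calls. ∎

## VII. Discussion

For dictionaries of quasi-polynomial size that contain $\mathcal D_m$, Theorems 1 and 3 determine the tradeoff between minimum and total evolution time up to logarithms. Theorem 1 also bears on the time-resolution question raised in [1]. After rounding $T$ up, all its durations are multiples of $1/2$, while a grid of spacing $\pi$ or more makes learning impossible [8].

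Three limitations remain. First, our protocols search over Hamiltonians and use collective measurements obtained by minimax. We give no polynomial bound on their gate count or classical running time, so they do not replace computationally efficient protocols. Second, the bounds contain powers of $\log(1/\varepsilon)$. Third, a gap remains for unrestricted dictionaries. At constant $T$ and small $\varepsilon$, the $\ell_\infty$ complexity lies between $\sqrt m/\varepsilon$ and $\sqrt{m\min\{m,n\}}/\varepsilon$, up to logarithms. Theorem 3(b) does not decide this case, because it uses large $T$ and constant accuracy.

## Appendix A: Related work

The closest results are [1] and [7]. Ref. [1] introduced the access model and noted a lower bound of $\Omega(T/\varepsilon)$. Its large-error routine already compares evolutions of durations $T$ and $T+t$, which is the idea behind our overlaps $z_k(P)$.

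Ref. [7] proves a lower bound of $\Omega_k(m^{1-1/(2k)}/\varepsilon)$ for $\ell_2$ learning of $k$-local Hamiltonians, by truncating a Dyson series and counting dimensions. The proof of Theorem 3(a) uses the same kind of counting. We apply it to an isospectral family, so that it bounds the number of queries regardless of their durations.

Zhou and Gong [8] learn without control in time $\widetilde{\mathcal O}(1/\varepsilon^2)$, using band-limited differentiation. Ref. [20] studies identification of random local Hamiltonians from a single long evolution time.

Several tools are borrowed. Refining an estimate through powers of a residual unitary appears in [3, 13, 14]. The arcsine series is a standard way to take the logarithm of a unitary [15]. Learning by selection from a net appears in [16], and Bell sampling of a Pauli subspace appears in [17]. Lemma 11 is the inequality of [10] combined with minimax, following the approach of [11, 12]. The moment argument in Lemma 8 adapts the proof of Chang's lemma through Rudin's inequality [18].

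## Appendix B: Preliminaries

### 1. Bell sampling and selection

For a maximally entangled state $|\Phi\rangle$, write $|A\rangle=(A\otimes I)|\Phi\rangle$. Then $\langle Y|B\otimes I|X\rangle=\tau(BXY^\dagger)$. A *Bell sample* of a unitary $W$ is the outcome of measuring $|W\rangle$ in the basis $\{|P\rangle\}$. It equals $P$ with probability $|\tau(PW)|^2$.

We identify strings with vectors in $\mathbb F_2^{2n}$, so that products correspond to sums up to phase. The map $\Pi_L$ deletes all Pauli coefficients outside a set $L$. If $L$ is a subspace, the operators supported on $L$ form an algebra.

We use Hölder's inequality and the standard bounds $\|e^{-iHt}-e^{-iGt}\|_p\le t\|H-G\|_p$ and $\|V^N-W^N\|_p\le N\|V-W\|_p$ for unitaries $V,W$.

**Lemma 9.** *Draw $M$ independent samples from a distribution $q$. Let $B_0\supseteq B_1\supseteq\cdots$ be sets such that $B_j$ is determined by the first $j$ samples. Call sample $j$ a hit if it lies in $B_{j-1}$. If there are never more than $D$ hits, then with probability at least $1-\delta$,*
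$$q(B_M)\le\gamma:=\frac{2D+8\ln(1/\delta)}M.$$

*Proof.* Assume $\gamma<1$. Generate the process from independent uniform variables $u_j\in[0,1]$, so that sample $j$ is a hit exactly when $u_j\le q(B_{j-1})$. If $q(B_M)>\gamma$, every $j$ with $u_j\le\gamma$ is a hit. A binomial variable of mean $M\gamma$ is then at most $D\le M\gamma/2$. This has probability at most $e^{-M\gamma/8}\le\delta$. ∎

Suppose $W$ is supported on a subspace of dimension at most $2m$, and let $B_j$ be the complement of the span of its first $j$ Bell samples. With probability at least $1-\delta$, every subspace $L$ containing all $M$ samples then satisfies
$$\|W-\Pi_LW\|_F^2\le\frac{4m+8\ln(1/\delta)}M.\tag{2}$$

**Lemma 10.** *Let $\mathcal C$ be a known finite set of matrices of normalized Frobenius norm at most one. Suppose some $C_*\in\mathcal C$ satisfies $\|C_*-W\|_F\le a_0$, where $W$ is unitary. With probability at least $1-\delta$, $M$ controlled applications of $W$ yield $C\in\mathcal C$ with*
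$$\|C-W\|_F\le3a_0+\mathcal O\Big(\sqrt{\log(2|\mathcal C|/\delta)/M}\Big).$$

*Proof.* Classical shadows [19] estimate the expectations of $r$ known Hermitian observables, each with $\operatorname{Tr}A^2\le2$, to accuracy $a\le1$ from $\mathcal O(a^{-2}\log(2r/\delta))$ copies of a state, with failure probability $\delta$. If $M$ is too small for this at $a=1$, the lemma is trivial.

In the state $(|0\rangle|I\rangle+|1\rangle|W\rangle)/\sqrt2$, the operator $|0,I\rangle\langle1,w|$ has expectation $\langle w|W\rangle/2$. We can therefore estimate $\langle w|W\rangle$, for all normalized differences $w$ of two candidates, to accuracy $a=\mathcal O(\sqrt{\log(2|\mathcal C|/\delta)/M})$.

Choose $C$ to minimize the largest discrepancy between $\langle w|C\rangle$ and these estimates. The discrepancy of $C_*$ is at most $a+a_0$. Testing the direction $C-C_*$ gives $\|C-C_*\|_F\le2(a+a_0)$. ∎

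### 2. Proof of Lemma 1

We recall the argument of [9]. Defer all measurements, and let $M_k$ be the number of calls of type $k$. The final state has the form $\sum_re^{i\phi\cdot r}|\psi_r\rangle$, where $r_k$ counts the calls of type $k$ whose control was on.

For each $k$, add a counter and a spare register in the state $|0^n\rangle$. At a call, increment the counter if the control is on, and swap the target with the spare register if it is off. Apply the ordinary query to the target and undo the swap. The final state becomes
$$\sum_r|\psi_r\rangle|r\rangle\bigotimes_ke^{-iHt_k(M_k-r_k)}|0^n\rangle.$$
Discarding the added registers leaves $\sum_r|\psi_r\rangle\langle\psi_r|$. This is the original output averaged over independent uniform phases. ∎

### 3. Proof of Lemma 2

For $|x|\le2$ we have $x=2\arcsin(\sin(x/2))$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so truncation at degree $K$ causes error at most $\pi(\sin1)^K$. For odd $j$, the function $\sin^j\theta$ is a real combination of the functions $\sin k\theta$ with $k\le j$, and its absolute coefficients sum to one. We obtain
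$$\Big|x-\sum_{k=1}^Kc_k\sin(kx/2)\Big|\le\xi\quad(|x|\le2),\qquad\sum_k|c_k|\le\pi.$$

Apply this to $A=H\otimes I-I\otimes H$, whose norm is at most two. We have $(\tau\otimes\tau)((P\otimes I)A)=\alpha_P$. The unknown phases cancel in
$$z_k(P)\overline{z_k(I)}=\tau(Pe^{-iHk/2})\,\tau(e^{iHk/2})=(\tau\otimes\tau)\big((P\otimes I)e^{-iAk/2}\big).$$
Taking imaginary parts proves the claim. ∎

## Appendix C: Learning a reference

### 1. Proof of Lemma 3

Write the spectral decompositions $V=\sum_zzE_z$ and $V'=\sum_wwF_w$. The matrices $E_zF_w$ are orthogonal in the Frobenius inner product. Their squared norms $\mu(z,w)=\tau(E_zF_w)$ form a probability distribution, and
$$\|V^N-V'^N\|_F^2=\mathbb E_\mu|z^N-w^N|^2.$$
Applying (1) to the scalar $z\bar w$ gives
$$\mathbb E_\mu|z-w|\le\frac2Q+\sum_N\frac{\|V^N-V'^N\|_F^2}{2N}\le\frac{4J\beta}Q.$$

Define
$$Y=\sum_{z\ne w}\frac{z-w}{|z-1|^{1/2}+|w-1|^{1/2}}\,E_zF_w.$$
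The square of the denominator is at least $|z-w|$, so $\|Y\|_F^2\le\mathbb E_\mu|z-w|$. By construction,
$$V-V'=|V-I|^{1/2}\,Y+Y\,|V'-I|^{1/2}.$$
Cauchy–Schwarz now gives $\|V-V'\|_1\le2\sqrt\eta\,\|Y\|_F\le4\sqrt{\eta J\beta/Q}$. ∎

### 2. Proof of Lemma 4

Drop the index $k$. Let $\widehat U=e^{i\hat\phi}e^{-iGt}$, with $G\in\mathcal H$, be the current estimate, and set $V=\widehat U^\dagger U$.

**Estimating one power.** We claim that $\mathcal O(Q)$ calls produce a matrix $\widehat W_N$ with
$$\|\widehat W_N-V^N\|_F^2\le C_0bN/Q,\tag{3}$$
except with probability $\delta/J^2$. Here $C_0\ge1$ is an absolute constant.

Consider the candidates $(\widehat U^\dagger e^{i\phi'}e^{-iH't})^N$, where $H'=\sum_{j\le m}\alpha'_jP_j$ and $P_j\in\mathcal D$. Restrict the coefficients to a grid of spacing $1/(mtQ^2)$ in $[-1,1]$, and the phase to a grid of spacing $1/Q^2$. One candidate is within $2/Q$ of $V^N$. The logarithm of the number of grid points is $\mathcal O(m\log(mtQ))$.

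If $\Lambda=\log_2(2|\mathcal D|)$, there are $2^{\mathcal O(b)}$ candidates. Lemma 10 with $M=Q/N$ then gives (3).

If $\Lambda=m$, first take $Q/N$ Bell samples of $V^N$. Let $L$ be the span of these samples and the support of $G$. It lies in the span of the supports of $H$ and $G$, so it has a basis $B_1,\dots,B_r$ with $r\le2m$. By (2), $\|V^N-\Pi_LV^N\|_F^2=\mathcal O(bN/Q)$. Replace every candidate by its image under $\Pi_L$. One image is within $\mathcal O(\sqrt{bN/Q})$ of $V^N$.

It remains to count the distinct images. Fix a grid point. The operator $\widehat U$ is a fixed combination of words in the $B_i$. Expanding the exponential shows that an image is determined by the normalized traces of all words in $B_1,\dots,B_r,P_1,\dots,P_m$. These traces are determined by three pieces of data:

- which pairs of the strings commute;
- the subspace of $\mathbb F_2^{r+m}$ formed by the subsets whose product is scalar;
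- the scalars in $\{\pm1,\pm i\}$ obtained on a basis of that subspace.

There are $2^{\mathcal O(m^2)}$ possibilities for these data, whatever $n$ is. Hence there are $2^{\mathcal O(b)}$ images, and Lemma 10 again gives (3).

**Iteration.** Suppose $\|V-I\|_1\le\eta$, and obtain (3) for all $N$. Choose any $U'=e^{i\phi'}e^{-iH't}$ with $H'\in\mathcal H$ such that $V'=\widehat U^\dagger U'$ satisfies
$$\|V'-I\|_1\le\eta,\qquad\|V'^N-\widehat W_N\|_F^2\le C_0bN/Q\quad\text{for all }N.$$
The true $U$ is one such choice. Lemma 3 with $\beta=4C_0b$ gives
$$\|U-U'\|_1\le\sqrt{\eta\gamma}\le\max\{\eta/2,\,2\gamma\},\qquad\gamma=64C_0Jb/Q.$$

Replace $\widehat U$ by $U'$. Starting from $\widehat U=I$ and $\eta=2$, we reach error $2\gamma$ within $J$ rounds. In all, (3) is used $J^2$ times, which gives the stated cost and failure probability. ∎

## Appendix D: Coefficient extraction

### 1. Proof of Lemma 5

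Fix $k$ and a string $P$, possibly the identity. With the known unitary $B=\widehat U_0^\dagger P\widehat U_k$, we have $z_k(P)=\tau(BV_kV_0^\dagger)$. Expand
$$V_kV_0^\dagger=I+(V_k-I)+(V_0-I)^\dagger+(V_k-I)(V_0-I)^\dagger.$$
Apply (1) to the two middle terms, using $-(W-I)^2=(W^2-W)(W-I)^\dagger$ for unitary $W$. Up to an error of at most $4/Q$, the difference $z_k(P)-\tau(B)$ becomes a sum of $2J+1$ terms of the form
$$\frac\kappa N\,\tau(BXY^\dagger),\qquad\kappa\in\{2,4\}.\tag{4}$$
The last term of the expansion corresponds to $N=1$ and $\kappa=4$.

In (4), each of $X$ and $Y$ equals $(W-I)/2$ or $(W^2-W)/2$, with $W\in\{V_0^N,V_k^N\}$. They do not depend on $P$, and
$$\|X\|_F^2,\ \|Y\|_F^2\le\tfrac14\max_W\|W-I\|_\infty\|W-I\|_1\le N\eta/2.$$

Write $Y=(A_0-A_0')/2$ and $X=(A_1-A_1')/2$ with the unitaries just described. Prepare a selector qubit in $|+\rangle$, a flag qubit in $|-\rangle$, and $|\Phi\rangle$. For selector value $s$, apply $A_s$ or $A'_s$ according to the flag. Then apply a Hadamard gate to the flag. This costs $\mathcal O(N)$ calls, and the component with flag zero is
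$$\big(|0\rangle|Y\rangle+|1\rangle|X\rangle\big)/\sqrt2.$$
Let $\Psi$ contain $4Q/N$ such blocks for every term and every $k$. Its cost is $\mathcal O(KJQ)$ calls.

To measure a block, record zero if its flag is one. Otherwise measure the $\pm1$-valued observable
$$\omega|0\rangle\langle1|\otimes B+\bar\omega|1\rangle\langle0|\otimes B^\dagger,\qquad\omega\in\{1,-i\}.$$
The outcome has mean $\operatorname{Re}(\omega\,\tau(BXY^\dagger))$ and second moment at most $N\eta/2$.

Allocate $Q/N$ blocks per term to each of the real and imaginary parts of $z_k(P)$ and $z_k(I)$. Each estimator is a sum of independent outcomes weighted by $\kappa/Q$. The summands are bounded by $4/Q$, and the total variance is at most
$$\sum_{\rm terms}\frac{16}{Q^2}\cdot\frac QN\cdot\frac{N\eta}2=\mathcal O(J\eta/Q).$$
Put $u=\ln(8K/\nu)$. By Bernstein's inequality, all $4K$ estimates have error $\mathcal O(\sqrt{J\eta u/Q}+u/Q)$ with probability at least $1-\nu$.

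Project the complex estimates onto the unit disc and substitute them into the definition of $\bar\alpha_P$. The result lies in $[-\pi,\pi]$, and its error is at most $2\pi$ times the largest overlap error. A suitable $Q=\widetilde{\mathcal O}((\eta/a^2+1/a)u)$ makes this at most $a$. ∎

### 2. Combining incompatible measurements

**Lemma 11.** *Let $x$ range over a compact metric space. Let the finite-dimensional states $\rho_x$, the vectors $f(x)\in\mathbb R^{\mathcal L}$, and the numbers $v(x)>0$ depend continuously on $x$. Suppose each coordinate $f_P(x)$ can be estimated by its own measurement of $\rho_x$, and that for every $x$ the mean squared errors sum to at most $v(x)$. Then a single measurement returns $\hat f$ with*
$$\mathbb E\|\hat f-f(x)\|_2^2\le3v(x)\quad\text{for every }x.$$

*Proof.* First restrict $x$ to a finite set, with prior $\mu$, and let $\rho=\sum_x\mu_x\rho_x$. Use the pretty good measurement $M_y=\rho^{-1/2}\mu_y\rho_y\rho^{-1/2}$, completed arbitrarily off the support of $\rho$. On outcome $y$, return $f(y)$. Both marginals of $(x,y)$ equal $\mu$.

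Fix $P$ and put $F=\sum_x\mu_xf_P(x)\rho_x$. With the unnormalized Hilbert–Schmidt norm,
$$\mathbb E\big(f_P(x)-f_P(y)\big)^2=2\Big(\mathbb E_\mu f_P^2-\|\rho^{-1/4}F\rho^{-1/4}\|_{\rm HS}^2\Big).\tag{5}$$

Any measurement with real outcomes has first and second moment operators $A$ and $A_2\succeq A^2$. Its average squared error is therefore at least
$$\mathbb E_\mu f_P^2-2\operatorname{Tr}(FA)+\operatorname{Tr}(\rho A^2).$$
The arithmetic–geometric mean inequality in an eigenbasis of $\rho$ gives $\operatorname{Tr}(\rho A^2)\ge\|\rho^{1/4}A\rho^{1/4}\|_{\rm HS}^2$. Completing the square shows that this error is at least half of (5).

Summing over $P$, the pretty good measurement has average squared error at most $2\mathbb E_\mu v$. The prior average of the squared error minus $2v(x)$ is affine in both the prior and the measurement, and both range over compact convex sets. By the minimax theorem, one measurement has mean squared error at most $2v(x)$ at every point of the finite set.

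Finally, take the finite set to be a sufficiently fine net. The outputs lie in the bounded range of $f$, so the mean squared error is uniformly continuous in $x$, uniformly over measurements. Since $\min_xv(x)>0$, the bound $3v(x)$ holds everywhere. ∎

### 3. Proof of Lemma 6

Let $x=(H,\phi_0,\dots,\phi_K)$ range over the compact set of parameters for which the given tuple is an $\eta$-reference. Choose $r=\mathcal O(\log(1/(\varepsilon\delta)))$ and $\nu=\Theta(\delta\varepsilon^2/|\mathcal L|)$ so that
$$10\cdot3^{-r}+180\nu|\mathcal L|\le\delta\varepsilon^2/16.$$
Put $a=\varepsilon/(16r)$ and $\theta_i=4ai$. Define the soft threshold $S_\theta(y)=\operatorname{sgn}(y)\max\{|y|-\theta,0\}$, which is $1$-Lipschitz.

We maintain estimates $g^{(i)}\in\mathbb R^{\mathcal L}$, starting from zero, and track
$$R_i(x)=\sum_{P\in\mathcal L}S_{\theta_i}\big(\bar\alpha_P-g_P^{(i)}\big)^2.$$
Since $\sum_P|z_k(P)|^2=1$, we have $R_0\le\pi^2<10$.

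In round $i$, prepare a fresh probe from Lemma 5. The target vector is
$$f_P(x)=S_{\theta_{i+1}}\big(\bar\alpha_P-g_P^{(i)}\big).$$
A single coordinate can be estimated by substituting the estimate from Lemma 5. When that estimate is $a$-accurate, the resulting error is at most $a$. Moreover, the error is then zero unless $|\bar\alpha_P-g_P^{(i)}|>\theta_i+3a$, which holds for at most $R_i/(9a^2)$ coordinates. When the estimate is not $a$-accurate, the squared error is at most $4\pi^2<40$.

Lemma 11 therefore applies with $v(x)=R_i(x)/9+40\nu|\mathcal L|$. Perform its measurement and set $g^{(i+1)}=g^{(i)}+\hat f$. Then
$$\big|\bar\alpha_P-g_P^{(i+1)}\big|\le\theta_{i+1}+|f_P-\hat f_P|.$$
Conditioned on the earlier rounds, this gives
$$\mathbb ER_{i+1}\le\mathbb E\|f-\hat f\|_2^2\le R_i/3+120\nu|\mathcal L|.$$

Thus $\mathbb ER_r\le\delta\varepsilon^2/16$. By Markov's inequality, with probability at least $1-\delta$, every $P\in\mathcal L$ satisfies
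$$|\alpha_P-g_P^{(r)}|\le\xi+\theta_r+\varepsilon/4\le\varepsilon.$$
The $r$ probes have the stated total cost. ∎

## Appendix E: Candidate lists

### 1. Proof of Lemma 7

For every $k$ and $N$, take $Q/N$ Bell samples of $V_k^N$. The list is the span $L$ of all samples and the supports of all $G_k$. Its dimension is at most $(K+2)m$. By (2), with probability at least $1-\delta$,
$$\|V_k^N-\Pi_LV_k^N\|_F^2\le\beta N/Q\quad\text{for all }k,N,\qquad\beta=4m+8\ln\frac{(K+1)J}\delta.$$

Let $P\notin L$. Since the symplectic form is nondegenerate, some Pauli string $R$ commutes with all of $L$ and anticommutes with $P$. Then $\|V_k^N-(RV_kR)^N\|_F^2\le4\beta N/Q$. Also, $R$ commutes with $\widehat U_k$. Lemma 3 gives
$$\|U_k-RU_kR\|_1=\|V_k-RV_kR\|_1\le\zeta:=8\sqrt{\eta J\beta/Q}.$$

Conjugating both $U_k$ and $U_0$ by $R$ reverses the sign of $z_k(P)$ and changes it by at most $2\zeta$. Hence $|z_k(P)|\le\zeta$, and Lemma 2 gives $|\alpha_P|\le\pi\zeta+\xi$. This is at most $\varepsilon$ for a suitable $Q=\widetilde{\mathcal O}(1+m\eta/\varepsilon^2)$. ∎

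### 2. Proof of Lemma 8

Put $\Delta=H-G$ and $h=1/100$. In this proof only, let
$$V_0=e^{-iHT}e^{iGT},\qquad V_1=e^{iGh}e^{-iH(T+h)}e^{iGT}.$$
Each costs one query.

**Decomposing the residual.** We have $V_1=EV_0$, where $E=e^{iGh}e^{-iHh}$ satisfies
$$E-I=-i\int_0^he^{iGs}\Delta e^{-iHs}\,ds.$$
Thus $\|E-I\|_F\le h\sigma$ and $\|E-I+ih\Delta\|_F\le h^2\sigma$. Since $\Delta$ has at most $2m$ terms, $\|V_0-I\|_\infty\le T\sqrt{2m}\,\sigma\le h$.

Define $X_j=(V_1^j-V_0^j)/(hj)$ and $Y_N=X_N-X_{2N}$. The preceding estimates give $\|X_j\|_F\le\sigma$ and
$$\|X_1+i\Delta\|_F\le2h\sigma,\qquad X_1=X_Q+\sum_NY_N,\qquad\|X_Q\|_F\le\frac2{hQ}.\tag{6}$$
Direct multiplication shows that
$$Y_N=\tfrac12\big[(I-V_1^N)X_N+X_N(I-V_0^N)\big].$$
Since $\|V_i-I\|_F\le2T\sigma$, we obtain $\|Y_N\|_1\le2NT\sigma^2$ and $\|Y_N\|_F\le2\sigma$. For $\ell=2\lceil\log_2(1/\sigma)\rceil$, interpolation gives
$$\|Y_N\|_{\ell/(\ell-1)}\le\|Y_N\|_1^{1-2/\ell}\|Y_N\|_F^{2/\ell}\le4NT\sigma^2.\tag{7}$$

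**Large coefficients satisfy short relations.** Let $\zeta=\sigma/(40J\sqrt m)$ and
$$\Gamma_N=\{P\ne I:|\tau(PY_N)|\ge\zeta\}.$$
Suppose $P_1,\dots,P_D\in\Gamma_N$, and no nonempty subset of at most $\ell$ of them sums to zero. Choose unit complex numbers $\omega_j$ such that $F=\sum_j\omega_jP_j$ has $\tau(FY_N)\ge D\zeta$.

A word in the expansion of $\tau((F^\dagger F)^{\ell/2})$ contributes only if each index occurs an even number of times. There are at most $(\ell-1)!!\,D^{\ell/2}$ such words, so $\|F\|_\ell\le\sqrt{\ell D}$. Hölder's inequality and (7) imply
$$D\le D_N:=16\ell N^2T^2\sigma^4/\zeta^2.\tag{8}$$
In particular, $D_N\ge1$ whenever $\Gamma_N$ is nonempty.

**Sampling.** For each $N$, take $Q/N$ Bell samples, each from a uniformly chosen one of $V_0^N,V_1^N,V_0^{2N},V_1^{2N}$. Let $q_N$ be the resulting distribution. Since
$$hNY_N=V_1^N-V_0^N-\tfrac12V_1^{2N}+\tfrac12V_0^{2N},$$
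Cauchy–Schwarz gives
$$q_N(P)\ge h^2N^2|\tau(PY_N)|^2/10.\tag{9}$$

Let $\mathcal L$ consist of the support of $G$ and all sums of at most $\ell$ samples. There are fewer than $2Q$ samples, so $\log|\mathcal L|=\mathcal O(\ell\log Q+\log m)$. The cost is $\mathcal O(JQ)$ queries.

We bound the missed weight
$$w_N=\sum_{P\in\Gamma_N\setminus\mathcal L}|\tau(PY_N)|^2$$
with failure probability $\delta/J$ for each $N$. We may assume that $\Gamma_N$ is nonempty. Note that $|\Gamma_N|\le4\sigma^2/\zeta^2$, and set
$$N_*=\frac{10}{h^2Q\zeta^2}\ln\frac{4J\sigma^2}{\delta\zeta^2}.$$

If $N\ge N_*$, then (9) and a union bound show that every element of $\Gamma_N$ is sampled. In this case $w_N=0$.

If $N<N_*$, process the samples in order. Keep a sample if it lies in $\Gamma_N$ and is not a sum of fewer than $\ell$ previously kept samples. By (8), at most $D_N$ samples are kept. Apply Lemma 9, with $B_j$ the set of strings that would be kept if drawn next. The final set contains $\Gamma_N\setminus\mathcal L$, so (9) gives
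$$w_N\le\frac{10\,\big(2D_N+8\ln(J/\delta)\big)}{h^2NQ}.$$
Using $D_N\ge1$, $N<N_*$, and the value of $\zeta$, we obtain
$$w_N\le\frac{T^2m^2}{Q^2}\operatorname{polylog}\frac{mQ}{\sigma\delta}.$$
We may therefore choose $Q=\widetilde{\mathcal O}(Tm/\sigma)$, with $Q\ge4000/\sigma$, such that $w_N\le m\zeta^2=\sigma^2/(40J)^2$ for every $N$.

**Conclusion.** Let $S$ be the part of the support of $\Delta$ outside $\mathcal L$. It has at most $2m$ elements, so $\|\Pi_SY_N\|_F^2\le2m\zeta^2+w_N\le3m\zeta^2$. Equation (6) yields
$$\|\Pi_S\Delta\|_F\le2h\sigma+\frac2{hQ}+J\sqrt{3m}\,\zeta\le\Big(\frac1{50}+\frac1{20}+\frac{\sqrt3}{40}\Big)\sigma<\frac\sigma8.$$
Outside $\mathcal L$, the coefficients of $H$ and $\Delta$ agree. ∎

## Appendix F: Lower bounds

Since $t_{\rm tot}\ge\mathcal NT$, it suffices to bound the number of queries. We pad the algorithm so that it always makes exactly $\mathcal N$ queries.

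### 1. Proof of Theorem 3(a)

Let $D\le m-1$ be a power of two, and let $0<\theta\le1$. For $s\in\{\pm1\}^D$, define
$$H_s=\sqrt{1-\theta^2}\,\mathsf Z\otimes I+\theta\,\mathsf X\otimes\operatorname{diag}(s).$$
This Hamiltonian is supported on $\mathcal D_m$ and satisfies $H_s^2=I$. Suppose we estimate the $D$ coefficients of its second term to $\ell_2$ error $\theta/10$. By Parseval's identity, rounding then recovers all but $D/100$ entries of $s$. We show that this requires $\mathcal N\theta>D/10^4$.

Assume otherwise. Purify the algorithm, keeping each chosen duration in a register. Since $e^{-iH_st}=\cos t-iH_s\sin t$, every query has the form $A+\theta B(s)$. Here $A$ is independent of $s$, $B(s)$ is linear in $s$, and both have norm at most one.

Expand the final state $|\psi_s\rangle$ by the number of factors $B(s)$. The terms with more than $D/100$ such factors have total norm at most
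$$\sum_{j>D/100}\binom{\mathcal N}j\theta^j\le\sum_{j>D/100}\Big(\frac{e\mathcal N\theta}j\Big)^j\le\sum_{j\ge1}\Big(\frac e{100}\Big)^j<0.03.$$
The remaining terms form a vector-valued polynomial in $s$ of degree at most $D/100$. Hence all final states are within $0.03$ of one subspace of dimension at most
$$d_0=\sum_{j\le D/100}\binom Dj.$$

Let $\Pi$ project onto this subspace, and let $E_s$ be the measurement operator for outputs within Hamming distance $D/100$ of $s$. Then $\sum_sE_s=d_0I$. The average success probability is at most
$$0.06+2^{-D}\sum_s\operatorname{Tr}(E_s\Pi)\le0.06+2^{-D}d_0^2\le0.56.$$
The last step uses $d_0=1$ for $D<100$ and the entropy bound $d_0\le2^{0.09D}$ otherwise. This contradicts success probability $2/3$.

For Problem 1, take the largest power of two $D\le\min\{m-1,1/(100\varepsilon^2)\}$ and set $\theta=10\varepsilon\sqrt D$. This gives $\mathcal N>\sqrt D/(10^5\varepsilon)$. For Frobenius error, take the largest power of two $D\le m-1$ and set $\theta=10\varepsilon$. This gives $\mathcal N>D/(10^5\varepsilon)$. ∎

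### 2. Proof of Theorem 3(b)

The idea is that weak random terms dephase every long query, after which a query reveals only one bit about the strong term.

Suppose $n\ge2$ and $\mathcal N\le n-2$. Let $M=32n^2(n+1)$. By Hoeffding's inequality and a union bound, there are $s_1,\dots,s_M\in\mathbb F_2^n$ such that $|\sum_i(-1)^{s_i\cdot z}|\le M/(4n)$ for every $z\ne0$. Every real function $\nu$ supported on at most $2n$ points then satisfies
$$\sum_i\Big(\sum_z\nu(z)(-1)^{s_i\cdot z}\Big)^2\ge M\sum_z\nu(z)^2-\frac M{4n}\Big(\sum_z|\nu(z)|\Big)^2\ge\frac M2\sum_z\nu(z)^2.\tag{10}$$

Choose $p\ne0$ uniformly, and let $g_1,\dots,g_M$ be independent centered Gaussians of standard deviation $1/(100M)$. Take $H=\operatorname{diag}(u_p+f)$, where
$$u_p(z)=\tfrac12(-1)^{p\cdot z},\qquad f(z)=\sum_ig_i(-1)^{s_i\cdot z}.$$
An identity term contributes only a global phase and can be dropped. With probability at least $0.9$, we have $\sum_i|g_i|\le0.1$. On this event $H\in\mathcal H$, provided $m\ge M+1$, and any $0.1$-accurate estimate identifies $p$. A valid learner therefore finds $p$ with probability at least $0.6$.

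Refine the learner's measurements so that each outcome has one Kraus operator. A transcript $\omega$ fixes the durations $t_j$ and the guess $p(\omega)$. Expand each query in the computational basis. For the Hamiltonian $\operatorname{diag}(u+f)$, the unnormalized final vector is
$$\sum_{\mathbf z}e^{-i\sum_jt_j(u+f)(z_j)}\,v_{\omega,\mathbf z},\qquad\mathbf z=(z_1,\dots,z_{\mathcal N}).$$
The vectors $v_{\omega,\mathbf z}$ do not depend on $u$ or $f$. Replacing each query by a basis measurement shows that $\sum_{\omega,\mathbf z}\|v_{\omega,\mathbf z}\|^2=1$.

Suppose $\mathbf z$ and $\mathbf z'$ visit different sets of points. Then $\nu=\sum_jt_j(\mathbf 1_{z_j}-\mathbf 1_{z'_j})$ takes a value of magnitude at least $T$. By (10), averaging over $f$ multiplies their cross term by at most $\exp(-T^2/(4\cdot10^4M))$. By Cauchy–Schwarz, the absolute values of all these averaged cross terms, over all transcripts, sum to at most
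$$2^{n^2}\exp\Big(-\frac{T^2}{4\cdot10^4M}\Big)\le0.1$$
when $C$ is large enough. This bound holds even if $u$ depends on $\omega$.

Let $w(\omega,Z,u)$ be the squared norm, averaged over $f$, of the part of the final vector whose visited set is exactly $Z$. The cross-term bound gives $\sum_{\omega,Z}w(\omega,Z,u)\le1.1$ for every fixed $u$. Moreover, $w(\omega,Z,u)$ depends on $u$ only through its values on $Z$, and $|Z|\le\mathcal N$. For a uniformly random function $u$ with values $\pm1/2$, it follows that
$$w(\omega,Z,u_{p(\omega)})\le2^{\mathcal N}\,\mathbb E_u\,w(\omega,Z,u).$$

The learner's success probability is therefore at most
$$\frac{1.1\cdot2^{\mathcal N}+0.1}{2^n-1}\le0.4,$$
a contradiction. Hence $\mathcal N\ge n-1$. ∎
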